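\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{prb}{Problem}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\EE}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{trace}

\title[Optimal sparsification at every length]{Sparsifications of sums of positive semidefinite matrices that are optimal at every length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that the identity is a convex combination of positive semidefinite $d\times d$ matrices of norm at most $M$. For all $d,k\ge1$ and $M\ge2$ we determine, up to absolute constants, how well it can be approximated in the worst case by an average of $k$ of these matrices. A single sequence attains the optimal order with all of its prefixes. This improves Ivanov's bound $\sqrt{M\ln(2d)/k}$: the logarithm disappears when $k$ reaches $Md$, and beyond $k=Md^2$ the optimal error is of order $Md/k$. The main step shows that from symmetric contractions whose convex hull contains the origin one can form an infinite sequence with all partial sums of operator norm $O(d)$.
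\end{abstract}

\maketitle

\section{Introduction}

A sparsification theorem replaces a long sum by a short one with nearly the same value. Here the summands are real positive semidefinite $d\times d$ matrices $A_1,\dots,A_m$ with
\begin{equation}\label{eq:ass}
\sum_{i\in[m]}\lambda_iA_i=\id,\qquad \sum_{i\in[m]}\lambda_i=1,\qquad \lambda_i\ge0,\qquad \norm{A_i}\le M,
\end{equation}
where $[m]=\{1,\dots,m\}$ and $\norm{\cdot}$ is the operator norm. Note that $M\ge1$. The \emph{error} of a list $i_1,\dots,i_k$, in which repetitions are allowed, is $\|\frac1k\sum_{r\in[k]}A_{i_r}-\id\|$. The letters $c,C$ stand for positive absolute constants that may change from line to line.

If the chosen matrices may be reweighted, then $Cd/\e^2$ of them give accuracy $\e$ \cite{BSS,dCHS}. With equal weights, random sampling needs $CM\ln(2d)/\e^2$ terms \cite{Rud,Oli}. The logarithm can be removed in rank one \cite{MSS,FY}, but not in general \cite{INP}. Ivanov \cite{Iva} constructed one greedy sequence whose prefix of length $k$ has error at most
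\begin{equation}\label{eq:iva}
2\,\frac{M\ln(2d)}k\quad\text{for }k\le M\ln(2d),\qquad\qquad
3\sqrt{\frac{M\ln(2d)}k}\quad\text{for }k>M\ln(2d).
\end{equation}

Discrepancy theory gives more in certain ranges. Kathuria's higher-rank Kadison--Singer theorem \cite{KatIII} has the logarithm of the rank in place of $\ln(2d)$, which is no gain at full rank. The signing theorem of Akbas and Sra \cite[Theorem 3.4]{ASb}, combined with repeated halving, gives error $C\sqrt{M/k}$ for $k\ge Md$. For very long sequences, the Steinitz lemma \cite{GS} gives $CMd^2/k$, and the Euclidean Steinitz theorem \cite{OAI}, applied in the Frobenius norm, gives $CMd^{3/2}/k$. Banaszczyk's theorem \cite{Ban} orders a zero-sum list of $T$ contractions so that the partial sums have norm at most $C\sqrt{d(d+\ln T)}$, but this bound grows with the length.

We find the optimal order for all values of the parameters. Put
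\[
a=\frac{\min\{M,d\}}{k}\,\ln\Big(2+\frac dk\Big),\qquad
\rho(d,M,k)=
\begin{cases}
1+\min\Big\{M,\ \dfrac{a}{\ln(e+a)}\Big\}, & k\le M\ln(2d),\\[2.5ex]
\sqrt{\dfrac Mk\,\ln\Big(2+\dfrac{Md}k\Big)}, & M\ln(2d)<k\le Md^2,\\[2.5ex]
\dfrac{Md}{k}, & k>Md^2.
\end{cases}
\]

\begin{thm}\label{thm:main}
Under \eqref{eq:ass} there is a sequence $i_1,i_2,\ldots\in[m]$ such that
\[
\Big\|\frac1k\sum_{r\in[k]}A_{i_r}-\id\Big\|\le C\rho(d,M,k)\qquad\text{for every }k\ge1 .
\]
For $k>M\ln(2d)$ the same bound holds for any $k$ consecutive terms of the sequence.
\end{thm}

The bound cannot be improved, even for one value of $k$ known in advance.

\begin{thm}\label{thm:lower}
For all integers $d,k\ge1$ and every $M\ge2$ there is a family satisfying \eqref{eq:ass} in which every list of length $k$ has error at least $c\rho(d,M,k)$.
\end{thm}

Up to a constant, $\rho$ never exceeds \eqref{eq:iva}, and in each of the three ranges the gain is unbounded. In the first range it is at least of order $\ln(e+M\ln(2d)/k)$. In the second, the logarithm fades out as $k$ approaches $Md$. In the third, the rate changes from $k^{-1/2}$ to $k^{-1}$. Solving for the length gives the following.

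\begin{cor}
Let $0<\e\le1$. In the sequence of Theorem~\ref{thm:main}, any $N$ consecutive terms have error at most $\e$, provided that
\[
N\ge CM\min\Big\{\frac{\ln(2+\e^2d)}{\e^2},\ \frac d\e\Big\}.
\]
\end{cor}

The proof of Theorem~\ref{thm:main} has three stages. The main one produces a sequence for which all partial sums of the matrices $A_i-\id$ have norm at most $CMd$. We then reorder this sequence inside blocks of length about $Md^2$. Finally, we put in front of it a short segment obtained by a barrier argument. Unlike \cite{Iva}, we give neither explicit constants nor an efficient rule for choosing the indices.

\begin{prb}
Can the sequence of Theorem~\ref{thm:main} be generated in polynomial time per term?
\end{prb}

Section~\ref{sec:pot} states two balancing principles and introduces the potential. Section~\ref{sec:main} deduces Theorem~\ref{thm:main} from the two principles and proves Theorem~\ref{thm:lower}. The principles themselves are proved in Sections~\ref{sec:bounded} and~\ref{sec:sign}.

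\section{The balancing principles and the potential}\label{sec:pot}

Neither principle requires positivity. A \emph{contraction} will mean a real symmetric matrix of norm at most one.

\begin{thm}[Bounded partial sums]\label{thm:bounded}
If the convex hull of $d\times d$ contractions $B_1,\dots,B_m$ contains $0$, then there is an infinite sequence $i_1,i_2,\ldots\in[m]$ with $\|\sum_{r\in[k]}B_{i_r}\|\le Cd$ for all $k$.
\end{thm}

Write $\omega(\mu)=\sqrt{\mu\ln(2+d/\mu)}$. This is an increasing function of $\mu>0$.

\begin{prp}[Signing]\label{prp:sign}
If $d\times d$ contractions $H_1,\dots,H_n$ satisfy $\sum_iH_i^2\preceq\mu\,\id$, then $\|\sum_i\pm H_i\|\le C\omega(\mu)$ for some choice of signs.
\end{prp}

The case $\mu=n$ is the Matrix Spencer theorem \cite{ASa,KatI,Bansal}, and the case $\mu\ge d$ follows from \cite[Theorem 3.4]{ASb}. We obtain the form needed here by running the method of Akbas and Sra with a different barrier.

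We turn to the potential behind Theorem~\ref{thm:bounded}. For $y\in\R^m$ put $B(y)=\sum_iy_iB_i$ and
\[
\varphi(y)=\frac1\theta\ln\big(\tr e^{\theta B(y)}+\tr e^{-\theta B(y)}\big),\qquad \theta=\frac{\ln(2d)}d .
\]
This is the logarithmic form of the potential in \cite{Iva}. It is convex, and $\norm{B(y)}\le\varphi(y)\le\norm{B(y)}+d$. Fix $s=600$. For $S\subset[m]$ and $y\in\R^S$ define
\[
U_S(y)=-\ln\EE\, e^{-\varphi(y,Z)},
\]
where $Z$ fills the coordinates outside $S$ with independent $N(0,2s^2)$ variables. Thus $U_{[m]}=\varphi$. Below, $\partial_z$ is the derivative in direction $z$, and $|\cdot|_p$ is the $\ell_p$-norm.

\begin{lem}\label{lem:U}
Each $f=U_S$ is smooth and convex, and
\begin{equation}\label{eq:der}
|\partial_zf|\le|z|_1,\qquad \partial_z^2f\le\theta|z|_1^2,\qquad|\partial_z^3f|\le C\theta^{3/2}|z|_1^3 .
\end{equation}
If $m\le2d^2$, then $U_\emptyset\le Cd$.
\end{lem}

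\begin{proof}
Convexity follows from Pr\'ekopa's theorem that marginals of log-concave functions are log-concave. By Duhamel's formula and H\"older's inequality, the $j$th derivative of $\tr e^X$ in direction $Y$ is at most $\norm Y^j\tr e^X$ in absolute value. Denoting $\partial_z$ by a prime and putting $\sigma^2=\theta|z|_1^2$, we get
\[
|\varphi'|\le|z|_1,\qquad 0\le\varphi''\le\sigma^2,\qquad |\varphi'''|\le6\theta^2|z|_1^3\le6\sigma^3 .
\]
Let $\langle\cdot\rangle$ be the expectation over $Z$ tilted by $e^{-\varphi(y,Z)}$, and let $\xi=\varphi'-\langle\varphi'\rangle$. Then
\[
f'=\langle\varphi'\rangle,\qquad f''=\langle\varphi''\rangle-\langle\xi^2\rangle,\qquad
f'''=\langle\varphi'''\rangle-3\langle\xi\varphi''\rangle+\langle\xi^3\rangle .
\]
The first two bounds follow. For real $t$, the bound on $\varphi''$ and the convexity of $f$ give
\[
\langle e^{-t\varphi'}\rangle\le e^{\sigma^2t^2/2}e^{f(y)-f(y+tz)}\le e^{\sigma^2t^2/2-tf'} .
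\]
So $\xi$ is subgaussian with $\langle|\xi|^3\rangle\le C\sigma^3$, which proves the third bound.

The small-ball inequality of Akbas and Sra states that, for independent standard Gaussians $g_i$,
\[
\mathbb P\Big(\Big\|\sum_ig_iB_i\Big\|\le r\Big)\ge\exp\Big(-\frac C{r^2}\sum_i\tr B_i^2\Big)\qquad\text{if } r^2\ge C\Big\|\sum_iB_i^2\Big\| .
\]
(Apply \cite[Theorem 1.1 and (1.3)]{ASb} to $N$ copies of each $B_i/\sqrt N$ and let $N\to\infty$.) Taking $r=Cd$, we see that $\varphi(Z)\le Cd$ with probability at least $e^{-Cd}$. Hence $U_\emptyset\le Cd$.
\end{proof}

\subsection{Motivation for the potential}

A sequence of indices is a monotone path in $\Z^m$, and we want it to follow the ray $\{t\lambda\}$ on which $B$ vanishes. The difficulty is that the rates $\lambda_i$ may lie on as many as $m$ unrelated scales, so there is no finite horizon over which to take a union bound. We group the coordinates into clusters and treat the clusters from the slowest to the fastest. The potential $U_S$ measures the state of the clusters already treated and reserves room for the others, in the spirit of the backward induction in \cite{Ban}. It starts below $Cd$, and each cluster will raise it by $O(\ln^3d/d)$. We can therefore afford clusters of about $\ln^3d$ coordinates or more. A large cluster will span few scales, so a union bound works inside it. A small cluster may span arbitrarily many, but on it the potential is nearly quadratic.

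\section{Proof of the main theorems}\label{sec:main}

In this section $M_0=\min\{M,d\}$, $b=M_0/k$ and $L=\ln(2+d/k)$, so that $a=bL$.

\subsection{Short lists of prescribed length}

We use the upper barrier of \cite{BSS} with a higher power of the resolvent, as in \cite{ALO}.

\begin{lem}\label{lem:short}
For every $k$ there is a list with $\|\frac1k\sum_{r\in[k]}A_{i_r}\|\le C\big(1+a/\ln(e+a)\big)$.
\end{lem}

\begin{proof}
Put $p=\lceil\log_2(2d/M_0)\rceil$, $\ell=1+4p/\ln(e+a)$, $u_0=10M_0\ell$ and $\delta=3e^{2p/\ell}$. Starting from $Y=0$ and $u=u_0$, we add one matrix to $Y$ and $\delta$ to $u$ at each step, maintaining
\[
Y\prec u\,\id,\qquad \tr(u\,\id-Y)^{-p}\le du_0^{-p}.
\]
Let $G=((u+\delta)\id-Y)^{-1}$. By convexity in $u$, we have $\tr G^p+\delta p\tr G^{p+1}\le du_0^{-p}$. If $M<d$, let $G_+$ be the spectral part of $G$ with eigenvalues above $2/u_0$. If $M\ge d$, then $p=1$, and we let $G_+=G$. In both cases $\tr G_+\le(u_0/2)^{p-1}du_0^{-p}\le M_0/u_0$. By \eqref{eq:ass} and Markov's inequality, some $i$ satisfies
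\[
\tr(G_+A_i)\le3M_0/u_0,\qquad \tr(G^{p+1}A_i)\le3\tr G^{p+1}.
\]
The matrix $Q=G^{1/2}A_iG^{1/2}$ has norm $\|A_i^{1/2}GA_i^{1/2}\|\le5M_0/u_0=1/(2\ell)$. Hence $Y+A_i\prec(u+\delta)\id$ and $(\id-Q)^{-p}\preceq\id+pe^{2p/\ell}Q$. The Lieb--Thirring inequality $\tr(G^{1/2}PG^{1/2})^p\le\tr(G^pP^p)$, with $P=(\id-Q)^{-1}$, gives
\[
\tr\big((u+\delta)\id-Y-A_i\big)^{-p}\le\tr G^p+pe^{2p/\ell}\tr(G^{p+1}A_i)\le du_0^{-p},
\]
as required. After $k$ steps, $\norm Y/k\le10b\ell+3\sqrt{e+a}$.

Since $a\le e^{2L}$, we have $\ln(e+a)\le CL$, that is, $b\le Ca/\ln(e+a)$. Since $\ln(d/M_0)\le L+\ln(1/b)$, we have $bp\le C(1+a)$. Thus $b\ell\le C(1+a/\ln(e+a))$.
\end{proof}

\subsection{One sequence for all lengths}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $X_i=A_i-\id$. The matrices $X_i/M$ are contractions with $\sum_i\lambda_iX_i=0$.

\medskip\noindent\textbf{Step 1: long ranges.}
Theorem~\ref{thm:bounded} gives a sequence in which every sum of consecutive $X_{i_r}$ has norm at most $CMd$. Let $K$ be the least power of two with $K\ge Md^2$, and let $k_1\le K$ be the least power of two above $M\ln(2d)$. Put $\delta_k=M\omega(k/M)/k$. Cut the sequence into blocks of length $K$. Each has error at most $\e_K:=C\delta_K$.

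\medskip\noindent\textbf{Step 2: reordering the blocks.}
We halve repeatedly, as is done in rank one in \cite{FY}. Consider a block of dyadic length $k>k_1$ with error at most $\e_k$. Split its terms into pairs $A,A'$ and form the contractions $H=(A-A')/M$. Since $H^2\preceq2(A+A')/M$, Proposition~\ref{prp:sign} applies with $\mu=2(1+\e_k)k/M$. According to the signs, send one member of each pair to the first half of the block and the other to the second half. Both halves have error at most
\[
\e_{k/2}:=\e_k+C(1+\e_k)\delta_k,\qquad\text{that is,}\qquad 1+\e_{k/2}=(1+\e_k)(1+C\delta_k).
\]
Continue down to length $k_1$. As $\delta_{2k}\le\delta_k/\sqrt2$ and $\delta_{k_1}\le C$, we get $\e_k\le C\delta_k$ at all levels.

Now take any $k>M\ln(2d)$ consecutive terms. They consist of a run of whole blocks of length $K$, at most two dyadic blocks of each length in $[k_1,\min\{k,K\}]$, and at most two parts of blocks of length $k_1$. The run is empty if $k<K$, and contributes at most $CMd$ to $\|\sum X_{i_r}\|$ otherwise. Since $\omega(2^{-j}\mu)\le\sqrt{(j+1)2^{-j}}\,\omega(\mu)$, the dyadic blocks contribute at most $CM\omega(\min\{k,K\}/M)$. By positivity, the two parts contribute at most $Ck_1\le CM\omega(\ln(2d))$. The total is at most $Ck\rho(d,M,k)$. The same argument bounds the sum over any shorter stretch by this quantity.

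\medskip\noindent\textbf{Step 3: the initial segment.}
Let $D(k)=k+\min\|A_{i_1}+\dots+A_{i_k}\|$, an increasing function of $k\ge0$. For $j=0,1,\dots$ take a minimizing list of the largest length $k$ with $D(k)\le2^j$, and concatenate these lists. If $j$ is the least index with $D(k)\le2^j$, then the first $k$ terms lie in the lists numbered $0,\dots,j$. By positivity their sum has norm at most $2^{j+1}\le4D(k)$. By Lemma~\ref{lem:short} and the trivial bound $D(k)\le k+kM$, the prefix of each length $k\le k_0:=\lfloor M\ln(2d)\rfloor$ has error at most $C\rho(d,M,k)$.

Put the first $k_0$ terms in front of the sequence from Step 2. If $k_0\ge1$, then $a\le C$ at $k=k_0$, so these terms have a sum of norm at most $Ck_0$. By positivity they add at most $Ck_0\le Ck_1$ to any of the sums estimated in Step 2.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
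An example with smaller $M$ is also an example for $M$. An example in smaller dimension can be padded with an identity block.

\medskip\noindent\textbf{Step 1: half-integer multiplicities.}
Suppose that $\mu=k/M\ge1$. Let $W_1,\dots,W_n$, with $n\le\mu$, be contractions whose last row and column vanish. Put
\[
A_i=\frac M4(3\,\id+W_i),\quad\lambda_i=\frac1{2k},\qquad
\lambda_0=1-\frac n{2k},\quad A_0=\frac1{\lambda_0}\Big(\id-\sum_{i\in[n]}\lambda_iA_i\Big).
\]
Then $0\preceq A_0\preceq\frac43\id$, so \eqref{eq:ass} holds. The last diagonal entry of $A_0$ is at most $1$. If a list of length $k$ uses $A_i$ exactly $z_i+\frac12$ times for $i\in[n]$, then $|z_i|\ge\frac12$ and
\[
Y:=\sum_{r\in[k]}A_{i_r}-k\,\id=\frac M4\sum_iz_iW_i+\Big(\sum_iz_i\Big)\Big(\frac{3M}4\id-A_0\Big).
\]
The last diagonal entry shows that $\norm Y\ge\frac M4|\sum_iz_i|$. The second term therefore has norm at most $3\norm Y$, and $\norm Y\ge\frac M{16}\|\sum_iz_iW_i\|$. We choose the $W_i$ so that
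\begin{equation}\label{eq:low}
\norm Y\ge cM\min\{\mu,\omega(\mu),d\}.
\end{equation}

For bounded $d$, take $n=1$ and $W_1=0$, which gives $\norm Y\ge M/8$. Let $d$ be large, and let $c_0$ be a small constant.

If $\mu\ge c_0d$, let $q$ be the largest power of two with $2q<d$. Tensor products of the $2\times2$ identity, $\mathrm{diag}(1,-1)$, the coordinate swap and the product of the last two give $q^2$ orthogonal $q\times q$ matrices $O_i$ that are pairwise orthogonal in the trace inner product. Take $n=\min\{\lfloor\mu\rfloor,q^2\}$ and $W_i=\left(\begin{smallmatrix}0&O_i\\O_i^T&0\end{smallmatrix}\right)\oplus0$. Then $\|\sum_iz_iW_i\|\ge|z|_2\ge\sqrt n/2$.

If $\mu<c_0d$, take $n=\lfloor\mu\rfloor$ and $N=d-1$. There are $N$ vectors in $\{\pm1\}^n$ whose symmetric convex hull contains $c\{x:|x|_\infty\le1,\ |x|_2^2\le\ln(N/n)\}$. This is trivial if $N\ge2^n$, and is proved in \cite{LPRT} for $Cn\le N\le2^n$. Let $W_i$ be the diagonal matrix listing their $i$th coordinates. Testing against a multiple of the sign vector of $z$ gives $\|\sum_iz_iW_i\|\ge c\min\{n,\sqrt{n\ln(N/n)}\}$.

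This proves \eqref{eq:low}, and hence the theorem for $k>M\ln(2d)$. It also gives error at least $c$ for $M\le k\le M\ln(2d)$. The latter bound extends to $2\le k<M$ on replacing $M$ by $k$, and to $k=1$ by the scalars $0$ and $2$.

\medskip\noindent\textbf{Step 2: short lists.}
Let $k\le M\ln(2d)$ and $x=\min\{M,a/\ln(e+a)\}$. The matrices $n\,e_ie_i^T$ in dimension $n=\lfloor M_0\rfloor$ force error at least $b/2-1$. By this and Step 1, we may assume that $x\ge C_1(1+b)$ with $C_1$ large. Then $L\ge C_1\ln(e+a)$. This excludes $b=d/k$, so $b=M/k$. Put
\[
\ell=\lfloor x/(8b)\rfloor,\qquad q=\lfloor k/\ell\rfloor,\qquad r=\lfloor M/q\rfloor .
\]
Then $1\le\ell\le k$, $\ell\le L/(8\ln(e+a))$ and $x/16\le M/q\le x/4$. In particular $r\ge1$ and $er\le a$.

Take $q$ disjoint groups of $\ell r$ indices each, with equal weights. The coordinates are the $\ell$-element sets of indices contained in one group. Their number is at most $q(er)^\ell\le ke^{L/8}\le d$. Let $A_i$ be diagonal, with entry $qr\le M$ at the sets containing $i$ and $0$ elsewhere. Then \eqref{eq:ass} holds. Any list of length $k\ge q\ell$ has $\ell$ terms from one group, so its sum has a diagonal entry of at least $qr\ell$. Its error is at least $M\ell/(2k)-1\ge x/32-1$.
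\end{proof}

\section{Proof of the bounded partial sums theorem}\label{sec:bounded}

By Carath\'eodory's theorem we may assume that $m\le2d^2$ and $B(\lambda)=0$ for a vector $\lambda$ with positive coordinates.

A \emph{schedule} on a closed time interval consists of a starting point in $\Z^n$ and an ordered list of steps. Each step adds a basis vector, and the steps are given nondecreasing times, finitely many in each bounded interval. A pair $(t,p)$ is a \emph{state} if $p$ is a visited point and $t$ lies between the times of arrival at $p$ and departure from $p$, both included. We shall prove the following.

\begin{prp}\label{prp:sched}
For any $m\le2d^2$ contractions $B_i$ and any $\lambda\in(0,\infty)^m$, there is a schedule on $[0,\infty)$ with infinitely many steps whose states satisfy $\norm{B(p-t\lambda)}\le Cd$.
\end{prp}

When $B(\lambda)=0$, the list of steps proves Theorem~\ref{thm:bounded}, because each partial sum is a difference of two values $B(p)$. For bounded $d$ the schedule $\lfloor t\lambda\rfloor$ works. So from now on $d$ is large, and we put
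\[
n_0=\lceil\ln^3d\rceil,\qquad\eta=n_0/d .
\]

\subsection{Auxiliary rounding lemmas}

A \emph{ramp} in direction $i$ on a dyadic interval $J=[j2^r,(j+1)2^r)$, where $j,r\in\Z$, is the continuous function that equals $0$ before $J$, equals $e_i$ after $J$, and is affine on $J$. It is \emph{active} at the times in $J$.

\begin{lem}\label{lem:ramp}
Let $f$ be smooth and convex on $\R^n$ with $\partial_i^2f\le h_i$, and give weight $h_i$ to ramps in direction $i$. Let $x(t)$ be an integer vector plus finitely many ramps on subintervals of a dyadic interval $I$. Suppose that the active ramps always have total weight at most $W$. Then each ramp can be replaced by a step at a time in the closure of its interval, so that the states of the resulting schedule on $\bar I$ satisfy
\[
f(p-x(t))\le f(0)+4W .
\]
\end{lem}

\begin{proof}
Let $F(y)=f(2y)$. We prove a stronger claim: if $y,\tilde y\colon\bar I\to\R^n$ are affine and $F(y),F(\tilde y)\le R$ on $\bar I$, then one can achieve
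\[
f\big(y(t)+\tilde y(t)+p-x(t)\big)\le R+4W.
\]
We use induction on the number of ramps, and then on the ratio of $|I|$ to the length of the shortest ramp. With no ramps the claim is convexity. If no ramp has interval $I$, treat the two halves of $I$ separately. Otherwise let $w$ be the total weight of the ramps with interval $I$, and sort these ramps by decreasing weight.

Set the first one aside. Pair the second with the third, the fourth with the fifth, and so on, adding a zero ramp if needed. Compress one member of each pair to the left half of $I$ and the other to the right half. By the sorting, each half receives weight at most $w/2$. A pair with directions $i,j$ changes $x$ by a tent function that vanishes at the ends of $I$ and equals $\pm(e_i-e_j)/2$ at the midpoint, with a sign of our choice. Absorb these tents into $y$. The second derivative of $F$ in direction $(e_i-e_j)/2$ is at most $2(h_i+h_j)$. Choosing the signs one at a time, we thus keep $F(y)\le R+w$ at the midpoint, and hence on both halves.

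Now replace the first ramp, of direction $i$, by a step, and absorb the difference into $\tilde y$. Let $\tilde y_0,\tilde y_1$ be the values of $\tilde y$ at the left and right ends, and let $\mathcal K=\{F\le R+2w\}$. For each $j\in\{0,1\}$, at least one of the points $\tilde y_j\pm e_i$ lies in $\mathcal K$. If $\tilde y_0+e_i\in\mathcal K$, step at the left end. If instead $\tilde y_1-e_i\in\mathcal K$, step at the right end. In the remaining case $\tilde y_0-e_i$ and $\tilde y_1+e_i$ lie in $\mathcal K$, hence so do both points $(\tilde y_0+\tilde y_1\pm e_i)/2$, and we step at the midpoint. In every case the new $\tilde y$ is affine on each half and takes values in $\mathcal K$, including just before and just after the step.

On each half the induction hypothesis applies with $R+2w$ and $W-w/2$. It gives the bound $R+2w+4(W-w/2)=R+4W$.
\end{proof}

Call a symmetric compact convex set $K\subset\R^n$ a \emph{$T$-corridor} if any integer points $p_0\le p_1$ (coordinatewise) with $|p_1-p_0|_1\le T$ are joined by a schedule on $[0,1]$ whose states satisfy $p-(1-t)p_0-tp_1\in K$. If $T\ge n$, taking $t=\frac12$ shows that $\frac12\Z^n\subset\Z^n+K$. Rounding one binary digit at a time as in \cite{LSV}, and passing to the limit, we get
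\begin{equation}\label{eq:round}
\R^n=\Z^n+2K .
\end{equation}

\begin{lem}\label{lem:euclid}
For $H\succeq0$, the set $\{z:z^THz\le30\tr H,\ |z|_\infty\le4\}$ is an $\infty$-corridor.
\end{lem}

\begin{proof}
Start from $x(t)=(1-t)p_0+tp_1$ and treat the nonconstant coordinates in order of increasing slope. For coordinate $i$, take the dyadic grid on whose cells $x_i$ grows by an amount in $[1,2)$. At each grid point round $x_i$ to its floor or ceiling, and interpolate linearly. The accumulated change $z(t)$ of $x$ is affine on the cells of the current grid. Unbiased random rounding raises $z^THz$ by at most $H_{ii}/4$ on average, so at each grid point some choice does as well. By convexity, in the end $z^THz\le\frac14\tr H$ and $|z|_\infty\le1$ at all times.

Each $x_i$ now grows by $0$, $1$, $2$ or $3$ on each of its cells. Apply Lemma~\ref{lem:ramp} with $f(z)=z^THz$ and $W=6\tr H$. It adds a deviation $z'$ with $f(z')\le24\tr H$ and $|z'|_\infty\le3$. Finally, $(\frac12+\sqrt{24})^2<30$.
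\end{proof}

The next lemma is the triplet walk of Aden-Ali \cite{AA} for a non-Gaussian density; compare \cite{AT}.

\begin{lem}\label{lem:walk}
Let $e^{-\Psi}$ be a smooth positive probability density on $\R^n$, and let $K_0$ be a symmetric convex body of measure greater than $1-1/(3T+3)$. If $v_1+\dots+v_T=0$ and $\partial_{v_r}^2\Psi\le1$ for all $r$, then some ordering of the $v_r$ has all partial sums in $6K_0$.
\end{lem}

\begin{proof}
For $v=v_r$, the Metropolis move from $x$ to $x\pm v$ with probabilities $\pi_\pm=\frac13\min\{1,e^{\Psi(x)-\Psi(x\pm v)}\}$ preserves the density. The two exponentials have product at least $1/e$, so $\pi_++\pi_-\ge\frac13$. By \cite[Section 2]{AA}, any three laws on $\{-1,0,1\}$ with $\pi_\pm\le\frac13$ and $\pi_++\pi_-\ge\frac13$ can be coupled so that their sum is always $\pm1$. Run three stationary walks through $v_1,\dots,v_T$, coupled in this way. With positive probability all $3T+3$ positions lie in $K_0$. This gives signs for which all signed partial sums lie in $6K_0$, and it does so for every ordering. Chobanyan's transference theorem \cite{Cho} says that, for a zero-sum family in a normed space, such a bound then holds without signs for some ordering.
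\end{proof}

The following lemma is the step for one cluster. It finds a translated corridor on which the potential barely exceeds its previous value.

\begin{lem}\label{lem:slice}
Let $n\le2d^2$, let $f$ be a smooth convex function on $\R^n$ satisfying \eqref{eq:der}, and let $u=-\ln\EE e^{-f(Z)}$ with $Z\sim N(0,2s^2\id)$. There are a point $w\in[-7d^2,7d^2]^n$ and a $d^{20}$-corridor $K\subset[-d^2,d^2]^n$ such that
\[
f\le u+\eta\quad\text{on }w+6K .
\]
If $n\le2n_0$, then $K$ is an $\infty$-corridor.
\end{lem}

\begin{proof}
\textbf{Step 1: symmetrization.}
We follow an argument of Milman and Pajor \cite{MP}. Let $\nu$ be the law of $Z$ tilted by $e^{u-f}$, and let $w_0$ be its mean. Integration by parts gives $w_0=-2s^2\EE_\nu\nabla f$, so $|w_0|_\infty\le2s^2$. Let $V\sim N(0,s^2\id)$. With respect to the law of $V$, the midpoint of two independent samples of $\nu$ has density
\[
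\kappa(x)=\EE\exp\big(2u-f(x+V)-f(x-V)\big),
\]
which is log-concave by Pr\'ekopa's theorem. Jensen's inequality gives $\ln\kappa(w_0)\ge\EE[\kappa(V)\ln\kappa(V)]\ge0$. In other words,
\begin{equation}\label{eq:MP}
\EE e^{-q(V)}\ge e^{-2\Delta},\qquad\text{where}\quad q(z)=f(w_0+z)+f(w_0-z)-2f(w_0),\quad\Delta=u-f(w_0).
\end{equation}
The function $q$ is even and convex, and $0\le q(z)\le\theta|z|_1^2$. In particular $\Delta\ge0$. Put
\[
K=\{z:q(12z)\le\Delta+\eta,\ |z|_\infty\le d^2\}.
\]
Let $z_0$ minimize $\nabla f(w_0)\cdot z$ over $6K$, and let $w=w_0+z_0$. For $z\in6K$ we have $z_0+z\in12K$ and, by symmetry, $\nabla f(w_0)\cdot(z_0+z)\le0$. Hence $f(w_0-z_0-z)\ge f(w_0)$, and
\[
f(w+z)\le f(w_0)+q(z_0+z)\le u+\eta .
\]

\medskip\noindent\textbf{Step 2: few coordinates.}
Let $n\le2n_0$ and $H=\nabla^2f(w_0)$. By \eqref{eq:der}, $|q(z)-z^THz|\le C\theta^{3/2}|z|_1^3$. Both $\theta^{3/2}n_0^3$ and $\theta^2n_0^4$ are $o(1/d)$. So \eqref{eq:MP} and $e^{-q}\le1-q+q^2/2$ yield
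\[
2\Delta\ge\EE q(V)-\tfrac12\EE q(V)^2\ge s^2\tr H-o(1/d).
\]
Every $z$ in the corridor of Lemma~\ref{lem:euclid} therefore has $q(12z)\le4320\tr H+o(1/d)\le\Delta+\eta$. Thus $K$ contains that corridor.

\medskip\noindent\textbf{Step 3: few steps.}
Let $n$ be arbitrary, and let $p_0\le p_1$ with $1\le T=|p_1-p_0|_1\le d^{20}$. Put $\beta=1/(\theta s^2)\ge1$ and
\[
\Psi(x)=\tfrac12|x|_2^2+\beta q(sx)+\text{const},\qquad K_0=\{x:q(sx)\le2\Delta+\eta,\ |x|_\infty\le d\}.
\]
By \eqref{eq:MP} and Jensen's inequality, $\EE e^{-\beta q(V)}\ge e^{-2\beta\Delta}$. So under $e^{-\Psi}$ the first condition fails with probability at most $e^{-\beta\eta}\le e^{-c\ln^2d}$. Harg\'e's inequality \cite{Har} states that an even log-concave tilt of a centered Gaussian measure does not increase the mean of any convex function. Hence the second condition fails with probability at most $2ne^{-d^2/2}$.

Write $p_1-p_0=e_{i_1}+\dots+e_{i_T}$. Since $\partial_v^2\Psi\le3|v|_1^2$, Lemma~\ref{lem:walk} applies to $v_r=\frac14(e_{i_r}-(p_1-p_0)/T)$. Make the steps in the resulting order at times $1/T,2/T,\dots,1$. Every state deviates from the segment by some $z=24x+y$ with $x\in K_0$ and $|y|_1\le1$. Since $s\ge576$,
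\[
q(12z)\le\tfrac12q(576x)+\tfrac12q(24y)\le\Delta+\tfrac\eta2+288\,\theta\le\Delta+\eta .
\]
Also $|z|_\infty\le24d+1\le d^2$, so $z\in K$.
\end{proof}

\subsection{Construction of the schedule}

\begin{proof}[Proof of Proposition~\ref{prp:sched}]
\textbf{Step 1: clusters.}
Partition $[m]$ into the bands $\{i:d^{13j}\le\lambda_i<d^{13(j+1)}\}$, $j\in\Z$. Sort the bands into four families, by the parity of $j$ and by whether the band has at least $n_0$ elements. Schedules on disjoint sets of coordinates can be merged in time order, and their errors add. So we may assume that there is only one family.

If its bands have at least $n_0$ elements, call each band a cluster. Otherwise merge consecutive bands into clusters of size between $n_0$ and $2n_0$, except that the last may be smaller. We obtain clusters $S_1,\dots,S_N$, with $N\le m/n_0+1$, such that every rate in $S_{l+1}$ is at least $d^{13}$ times every rate in $S_l$. Each cluster is a single band or has at most $2n_0$ elements.

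Let $\lambda^l$ be the restriction of $\lambda$ to $S_l$, and let $\Lambda_l$ be its largest entry. Let $\tau_l$ be the largest integer power of two not exceeding $d^{-8}/\Lambda_l$. Write $U_l=U_{S_1\cup\dots\cup S_l}$ and $R_l=U_\emptyset+2l\eta$. We construct functions $x_l\colon[0,\infty)\to\R^{S_l}$, each an integer vector plus infinitely many ramps on disjoint intervals of length $\tau_l$, such that $y_l(t)=x_l(t)-t\lambda^l$ satisfy
\begin{equation}\label{eq:ind}
U_l\big(y_1(t),\dots,y_l(t)\big)\le R_l\qquad\text{for all }t\ge0 .
\end{equation}
Suppose that $y=(y_1,\dots,y_{l-1})$ has been constructed.

\medskip\noindent\textbf{Step 2: a schedule for $S_l$.}
Put $h=d^3/\min_{i\in S_l}\lambda_i$. Each $y_j$ is $3d^8\Lambda_j$-Lipschitz in $\ell_1$. So during a time $h$ the vector $y$ moves by at most $6d^8\Lambda_{l-1}h\le1/d$ in $\ell_1$.

For $j=0,1,\dots$ apply Lemma~\ref{lem:slice} to $f=U_l(y(jh),\cdot)$, for which $u=U_{l-1}(y(jh))\le R_{l-1}$. We obtain $w_j$ and $K_j$. For $t=(j+\alpha)h$ with $0\le\alpha\le1$, put
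\[
\zeta(t)=t\lambda^l+(1-\alpha)w_j+\alpha w_{j+1}.
\]
By \eqref{eq:round}, choose integer points in $\zeta(jh)+2K_j$ and in $\zeta((j+\frac12)h)+2K_j$. They lie within $9d^2$ of the corresponding points $t\lambda^l$ in $\ell_\infty$. Since $\lambda_ih\ge d^3$, the $i$th coordinate grows by an amount in $[0,\lambda_ih]$ from each chosen point to the next. If $S_l$ is a single band, the total growth is at most $md^{16}\le d^{20}$. Otherwise the $K_j$ are $\infty$-corridors. So we can join the chosen points using the corridor $K_j$ on the first half of $[jh,(j+1)h]$ and $K_{j+1}$ on the second half.

For a state $(t,p)$, the vector $p-\zeta(t)$ lies in $3K_j$ on the first half and in $4(1-\alpha)K_j+3K_{j+1}$ on the second half. In both cases
\[
p-t\lambda^l\in(1-\alpha)(w_j+6K_j)+\alpha(w_{j+1}+6K_{j+1}).
\]
As $U_l$ is convex and $1$-Lipschitz in $\ell_1$, it follows that
\begin{equation}\label{eq:state}
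U_l\big(y(t),p-t\lambda^l\big)\le R_{l-1}+\eta+1/d,\qquad|p-t\lambda^l|_\infty\le13d^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: from steps to ramps.}
By \eqref{eq:state} there are infinitely many steps, and at most $60d^4$ of them occur in any time interval of length $1/\Lambda_l$. Take the steps in order. Replace each by a ramp on the first dyadic interval of length $\tau_l$ that starts no earlier than the step and follows the preceding ramp. This defines $x_l$.

A maximal run of adjacent ramps begins within $\tau_l$ of its first step. It has at most $60d^4$ members, since otherwise $60d^4+1$ steps would occur within a time $(60d^4+1)\tau_l\le1/\Lambda_l$. So each ramp ends at most $61d^{-4}/\Lambda_l$ after its step. Consequently, for each $t$ there is $t'$ with $0\le t-t'\le61d^{-4}/\Lambda_l$ such that $x_l(t)$ is a convex combination of points $p$ for which $(t',p)$ is a state. Between $t'$ and $t$, each of $y(t)$ and $t\lambda^l$ moves by at most $1/d$ in $\ell_1$. Thus \eqref{eq:state} bounds the left side of \eqref{eq:ind} by $R_{l-1}+\eta+3/d\le R_l$. This completes the induction.

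\medskip\noindent\textbf{Step 4: removing the ramps.}
Let $x=(x_1,\dots,x_N)$. By \eqref{eq:ind} and Lemma~\ref{lem:U},
\[
\norm{B(x(t)-t\lambda)}\le U_\emptyset+2N\eta\le Cd .
\]
At most $N$ ramps are active at any time, and $N\theta\le d$. Apply Lemma~\ref{lem:ramp} with $f=\varphi$ and $h_i=\theta$ on each dyadic interval of length $\tau_1$, and concatenate the schedules. All states satisfy $\norm{B(p-x(t))}\le\varphi(0)+4N\theta\le5d$. Adding the two estimates finishes the proof.
\end{proof}

\section{Proof of the signing proposition}\label{sec:sign}

\subsection{Auxiliary results}

The first result is the signing theorem of Guo, Fang and Lu \cite{GFL}, in the form of \cite[Proposition 3.2]{ASb}.

\begin{prp}\label{prp:GFL}
Let $\Omega\subset\R^n$ be open, convex and symmetric. Let $\nu\in W^{1,1}(\R^n)$ be a probability density vanishing outside $\Omega$, with finite positive definite Fisher matrix $J=\int\nabla\nu\nabla\nu^T/\nu$. If finitely many vectors $v_i$ satisfy $v_i^TJv_i<1/9$, then some signed sum $\sum_i\pm v_i$ lies in $\Omega$.
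\end{prp}

The second goes back to Cordero-Erausquin \cite{CE}. This version is \cite[Lemma 2.3]{ASa}, as stated in \cite[Lemma A.1]{BK}.

\begin{prp}\label{prp:poinc}
Let $W$ be a smooth integrable function on an open convex set $\Omega\subset\R^n$ whose values are positive definite matrices. Suppose that the block matrix $[\partial_iW\,W^{-1}\partial_jW-\partial_{ij}W]_{i,j}$ dominates $\frac12\id_n\otimes W$. Then every vector-valued $C^1$ function $F$ with $\int F^TWF<\infty$ satisfies
\[
\min_{F_0\text{ constant}}\int(F-F_0)^TW(F-F_0)\le2\sum_i\int\partial_iF^TW\partial_iF .
\]
\end{prp}

\subsection{Proof of Proposition~\ref{prp:sign}}

The resolvent weight, the splitting of its curvature and the continuity argument below are adapted from \cite{ASa,BK}. Our barrier is exactly quadratic near zero, so that its singular part is seen only by rare eigenvalues.

Let $R=C_0\omega(\mu)$ with $C_0$ large, so that $v=\mu/R^2$ is small. Put $D_i=H_i/R$, $X=\sum_ix_iD_i$, $\Omega=\{x:\norm X<1\}$ and $\alpha=\min\{1,\mu/d\}$. Fix a smooth even function $0\le\chi\le1$ that equals $0$ for $|t|\le\frac14$ and $1$ for $|t|\ge\frac13$. Define $V$ on $(-1,1)$ by
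\[
V(0)=V'(0)=0,\qquad V''(t)=\alpha+\frac{192}\alpha\,\frac{\chi(t)}{(1-|t|)^2}.
\]
Let $\nu$ be the density on $\Omega$ proportional to $e^{-\Phi}$, where $\Phi=\frac12|x|_2^2+\tr V(X)$. All expectations refer to $\nu$. We write matrix entries in an eigenbasis of $X$, with eigenvalues $\xi_a$, and let $V_{ab}$ be the average of $V''$ between $\xi_a$ and $\xi_b$. Then
\[
\partial_{ij}\Phi=\delta_{ij}+\sum_{a,b}V_{ab}(D_i)_{ab}(D_j)_{ab}.
\]
For standard Gaussian $x$, the mean of $\tr e^{tX}$ is at most $de^{t^2v/2}$ \cite{Oli}. Since $\tr V(X)$ is even and convex, Harg\'e's inequality gives
\begin{equation}\label{eq:harge}
\EE X^2\preceq v\,\id,\qquad \mathcal N:=\EE\,\#\{a:\xi_a>\tfrac18\}\le de^{-1/(128v)} .
\end{equation}

\medskip\noindent\textbf{Step 1: curvature.}
Fix $0\le\sigma<1$ and let $G=(\id-\sigma X)^{-1}$, with eigenvalues $g_a$. We check the hypothesis of Proposition~\ref{prp:poinc} for $W=\nu\,G\otimes G$. Put $E_i=G^{1/2}D_iG^{1/2}$. After conjugation by $W^{-1/2}$, the $(i,j)$ block becomes
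\[
\partial_{ij}\Phi\cdot\id-\sigma^2\big(E_jE_i\otimes\id+\id\otimes E_jE_i\big).
\]
For $u_1,\dots,u_n\in\R^d$ let $T_{abc}=\sum_i(D_i)_{ab}(u_i)_c$. It suffices to show that
\begin{equation}\label{eq:curv}
\sum_{i,j}u_i^TE_jE_iu_j=\sum_{a,b,c}\sqrt{g_ag_b}\,T_{abc}\sqrt{g_cg_b}\,T_{cba}\le\frac14\sum_i|u_i|_2^2+\frac12\sum_{a,b,c}V_{ab}T_{abc}^2 .
\end{equation}
Call $a$ \emph{inner} if $|\xi_a|\le\frac12$, and let $P$ project onto the inner eigenvectors. By Cauchy--Schwarz, the triples of inner indices contribute at most $\sum_{i,j}|PE_jPu_i|_2^2\le4v\sum_i|u_i|_2^2$.

Put $\kappa_{ab}=V_{ab}/(g_ag_b)$. If $a,b$ are inner, then $\kappa_{ab}\ge\alpha/4$. Otherwise $t=\max\{|\xi_a|,|\xi_b|\}>\frac12$, and we claim that $\kappa_{ab}\ge16/\alpha$. This follows by direct integration if $\xi_a,\xi_b$ are both at least $\frac13$ or both at most $-\frac13$. In the remaining case the interval between them contains $[\frac13,t]$ or its reflection, so
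\[
V_{ab}\ge\frac{96}\alpha\Big(\frac1{1-t}-\frac32\Big)\ge\frac{24}{\alpha(1-t)},\qquad\text{while}\qquad g_ag_b\le\frac3{2(1-t)} .
\]
Thus $\kappa_{ab}\kappa_{cb}\ge4$ for every triple that is not entirely inner. Such a triple contributes at most $\frac14(V_{ab}T_{abc}^2+V_{cb}T_{cba}^2)$, and \eqref{eq:curv} follows.

For a matrix-valued function $F$ write $[F]^2=\EE\|G^{1/2}FG^{1/2}\|_2^2$, where $\|\cdot\|_2$ is the Frobenius norm. We have shown that
\begin{equation}\label{eq:P}
[F-F_0]^2\le2\sum_i[\partial_iF]^2,
\end{equation}
where $F_0$ is the orthogonal projection of $F$ onto the constants in this norm.

\medskip\noindent\textbf{Step 2: the mean of the weight.}
Let $\Gamma$ be the top eigenvalue of the map $Q\mapsto\EE\,GQG$, and let $Q$ be an eigenvector with $\|Q\|_2=1$. Take $F=G^{-1}QG^{-1}$. Then $F_0=Q/\Gamma$ and $[F_0]^2=1/\Gamma$. By symmetry and \eqref{eq:harge}, $[F]^2=1+\sigma^2\EE\tr(Q^TXQX)\ge1-v$. Since $\norm{G^{-1}}\le2$,
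\[
\sum_i[\partial_iF]^2\le8\sum_i\big([D_iQ]^2+[QD_i]^2\big)\le16v\Gamma .
\]
So \eqref{eq:P} gives $1-v-1/\Gamma\le32v\Gamma$, which excludes $\Gamma=2$. As $\Gamma$ is continuous in $\sigma$ and equals $1$ at $\sigma=0$, we get $\Gamma<2$ for all $\sigma<1$.

For a general $F$, this and $G\succeq\frac12\id$ give $[F_0]\le\sqrt2\|F_0\|_2$ and $\|F_0\|_2\le(\EE\|F\|_2^2)^{1/2}+2[F-F_0]$. Together with \eqref{eq:P},
\begin{equation}\label{eq:P2}
[F]^2\le C\,\EE\|F\|_2^2+C\sum_i[\partial_iF]^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Fisher information.}
Take $F=\psi(X)$, where $0\le\psi\le1$ is smooth and $10$-Lipschitz, vanishes for $t\le\frac18$ and equals $1$ for $t\ge\frac14$. The entry $(\partial_iF)_{ab}$ is $(D_i)_{ab}$ times a divided difference of $\psi$, which vanishes unless $\max\{\xi_a,\xi_b\}>\frac18$. Charging each pair to its larger eigenvalue, we get
\[
\sum_i[\partial_iF]^2\le200v\,\EE\sum_{\xi_a>1/8}g_a^2\le200v\big([F]^2+2\mathcal N\big).
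\]
Since $v$ is small and $\EE\|F\|_2^2\le\mathcal N$, inequality \eqref{eq:P2} yields $[F]^2\le C\mathcal N$. Letting $\sigma\to1$ and using symmetry,
\[
\EE\sum_{|\xi_a|>1/4}(1-|\xi_a|)^{-2}\le C\mathcal N .
\]
The density $\nu$ has Gaussian decay and vanishes on $\partial\Omega$ to order at least $192$. So it lies in $W^{1,1}$, and integration by parts gives $J=\EE\nabla^2\Phi\succ0$. Charging each pair to its eigenvalue of larger modulus and using $\norm{D_i}\le1/R$, we obtain
\[
J_{ii}\le1+\frac{\alpha d}{R^2}+\frac{C\mathcal N}{\alpha R^2}\le1+v+Cv\Big(2+\frac d\mu\Big)^{2-C_0^2/128}\le3 .
\]
Proposition~\ref{prp:GFL}, applied to the vectors $e_i/6$, gives signs with $\|\sum_i\pm H_i\|<6R$. \qed

\end{document}
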